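# Confounding strength without a trial: Identification under completeness and variation independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can certify a lower bound on the strength of unobserved confounding in an observational study. We ask when observational studies alone determine the strength itself. Our studies share an outcome mechanism and differ in their populations and treatment policies. We assume throughout that the outcome mechanism is complete and that overlap holds uniformly.

First, suppose that populations and policies vary richly and that every possible population can occur with every possible policy. We prove that the confounding strength and the treatment effects of every study are then identified. The confounder may be continuous, population and policy may be statistically dependent, and there are no exceptional parameter values. Second, we let the population restrict the possible policies. Under a dispersion condition, treatment effects remain identified among models whose index of between-study overlap exceeds 1/2, and this threshold is sharp. Finally, for a finite outcome and a known finite number of hidden classes, we give two-sided finite-sample confidence bounds on the strength. These require a known bound on the departure from free combination.

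## 1 Introduction

After a drug is approved, most of the new evidence about it comes from routine care. Hospitals, insurers and registries each contribute an observational study, and each study may be confounded by patient characteristics that nobody recorded. Sensitivity analysis describes what confounding of a given strength could do [1], but leaves open what the strength is.

De Bartolomeis, Abad, Donhauser and Yang [2] showed that a randomized trial supplies a lower bound on this strength. They also pointed out three limitations. Epidemiologists would prefer the strength itself, and the bound is loose when the confounder is weakly associated with the outcome. A hidden difference between the two populations can be mistaken for confounding. Lastly, a trial must exist, and they leave open the case where only observational datasets are available.

We address these points using the factorization underlying [2]: the outcome mechanism is shared, while the distribution of the confounders and the treatment may change. Two hospitals can then differ because they see different patients, or because they treat the same patients differently. Both differences involve the hidden confounder, so neither is observed. We show that they can be separated using the shape of the set of observable distributions.

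All our results assume completeness and uniform overlap (Assumptions 1 and 2).

- In Section 3.1, we prove that the **true confounding strength** and the treatment effects are identified when populations and policies vary richly and can be freely combined. No trial, instrument, proxy or parametric form is used.
- In Section 3.2, we remove free combination. Among dispersed models whose between-study overlap exceeds 1/2, the data determine the potential outcome distributions that a trial in each population would reveal. This fails at 1/2.
- In Section 3.3, we treat finite confounders and outcomes, given a collection of studies in which free combination holds up to a known error $\eta$. We give finite-sample upper and lower confidence bounds on the strength. For well-spread studies of size $n$, the gap between the bounds is of order $\eta+n^{-1/2}$, up to a logarithmic factor. This order cannot be improved in general.

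### 1.1 Related work

Trials have been used to bound confounding strength [2] and subgroup bias [3] from below. Fawkes et al. [4] show that the opposite direction, validating an observational study, is impossible without further assumptions. Our results use different data and assumptions, and do not replace these methods when only one observational study exists.

Karlsson and Krijthe [5, 6] detect hidden confounding from many environments whose causal mechanisms are drawn independently, a setting also studied in [7]. They test for the presence of confounding and do not recover its strength or the treatment effect. Reddy and Balasubramanian [8] define measures of confounding from mechanism shifts, which differ from the sensitivity parameter considered here.

Other approaches restrict the model or the shifts. Kivva et al. [9] identify effects in linear models, uniquely or up to two candidates, when a single component changes between environments. A notion of confounding strength is also estimable in high-dimensional linear models [10]. If the hidden population is constant, the environment is an instrument; see [11] for sharp instrumental variable bounds under the marginal sensitivity model. Schur et al. [12] exploit changes in the outcome mechanism. In our setting, population and policy change simultaneously, and the model is nonparametric.

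We borrow two ideas. Completeness is standard for measurement error and proxy variables [13, 14], where it is combined with conditionally independent measurements. Factorized supports were proposed for representation learning by Wang and Jordan [15], used for identification by Ahuja et al. [16], and measured in Hausdorff distance by Roth et al. [17]. Here the two factors are functions, they enter through a product, and the two treatment arms are distorted by different unknown operators.

## 2 Setting and notation

A patient has covariates $X$, a hidden confounder $U$, potential outcomes $Y(0),Y(1)$ and a binary treatment $T$, all taking values in Polish spaces. We observe $(X,T,Y(T))$. Write $W=(X,U)$, fix a finite reference measure $\lambda$ for $W$, and let $L^\infty=L^\infty(\lambda)$.

As in [2], the treatment is independent of the potential outcomes given $W$, and their conditional law is the same in all studies. Let $\kappa_t(w,\cdot)$ be the law of $(X,Y(t))$ given $W=w$, and define

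$$K_tf=\int f(w)\,\kappa_t(w,\cdot)\,\lambda(dw),\qquad f\in L^\infty .$$

A *study* is a pair $(\nu,e)$. The *population* $\nu$ is the density of $W$, and the *policy* is $e(w)=\mathbb P(T=1\mid W=w)$. In this study, $(X,Y(t))$ has law $K_t\nu$. The observable law consists of a treated part and a control part:

$$V=(V_1,V_0)=\Phi(\nu,e):=\big(K_1(\nu e),\,K_0(\nu(1-e))\big).$$

A *model* is a tuple $\mathcal M=(\lambda,K_0,K_1,\mathcal C)$, where $\mathcal C$ is a compact set of possible studies. Populations carry the $L^1$ topology and policies the weak\* topology of $L^\infty$. Policies always lie in a weak\* compact set, so apart from closedness this restricts only the populations. We write $\mathcal N$ and $\mathcal P$ for the sets of populations and policies occurring in $\mathcal C$. A model is *finite* if $W$ takes finitely many values, called classes, and $\lambda$ is counting measure.

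The *observable set* is $\mathcal S=\Phi(\mathcal C)$. Under Assumption 2 below, $\Phi$ is continuous for weak convergence of measures. Hence, if studies are sampled from a law $\mathbb Q$ with support $\mathcal C$, then $\mathcal S$ is the support of the law of $V$. It is therefore determined in the limit of many large studies. Everything in $\mathcal M$ is unknown, including the space in which $U$ lives.

**Assumption 1 (Completeness).** The operators $K_0$ and $K_1$ are injective on $L^\infty$.

In a finite model, this says that the classes have linearly independent outcome laws in each arm. The association between $U$ and $Y$ may be arbitrarily weak, and $Y$ may collect many follow-up measurements.

**Assumption 2 (Uniform overlap).** For some $c>0$, every $(\nu,e)\in\mathcal C$ satisfies $c\le\nu\le1/c$ and $c\le e\le1-c$.

**Assumption 3 (Variation independence).** $\mathcal C=\mathcal N\times\mathcal P$.

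This is weaker than statistical independence of population and policy. Hospitals with sicker patients may be far more likely to treat aggressively, provided that the other combinations remain possible.

Finally, we need enough variation across studies.

**Definition 1 (Rich model).** A model is *rich* if the following hold.

- (R1) $\mathcal P$ contains a ball of $L^\infty$.
- (R2) There are $\nu_0\in\mathcal N$ and a set $\mathcal F$ of bounded densities, weak\* dense among all bounded densities, such that for each $f\in\mathcal F$ we have $(1-\tau)\nu_0+\tau f\in\mathcal N$ for all sufficiently small $\tau>0$.

A finite model is rich whenever $\mathcal P$ has nonempty interior and $\mathcal N$ has nonempty interior in the simplex. Both sets may be very small. Section 4 gives a continuous example.

### 2.1 Confounding strength

We use the marginal sensitivity model [1]. For a study $(\nu,e)$, put $\bar e(X)=\mathbb E[e(W)\mid X]$. Its true confounding strength is

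$$\Gamma^\star=\inf\Big\{\Gamma:\ \frac1\Gamma\le\frac{e(W)}{1-e(W)}\Big/\frac{\bar e(X)}{1-\bar e(X)}\le\Gamma\ \text{ a.s.}\Big\}.$$

This is the quantity bounded from below in [2]. It depends only on the joint law of $(X,e(W))$.

## 3 Methodology

We first show that two explanations of the same data differ by one linear change of coordinates in each arm. Primes refer to a second model $\mathcal M'$. We use the Krein–Šmulian theorem [18]: a convex subset of a dual Banach space is weak\* closed if its intersection with every closed ball is.

**Lemma 1.** *Let $\mathcal M,\mathcal M'$ satisfy Assumptions 1 and 2, with $\mathcal S=\mathcal S'$. Suppose some population of $\mathcal M$ occurs with every policy in a ball. Then there are injective, bounded, weak\* continuous linear maps $A,B:L^\infty(\lambda)\to L^\infty(\lambda')$ with $K_1=K_1'A$ and $K_0=K_0'B$. Whenever $\Phi(\nu,e)=\Phi'(\nu',e')$,*

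$$\nu'e'=A(\nu e),\qquad \nu'(1-e')=B(\nu(1-e)).\tag{1}$$

*If $\mathcal M'$ also has such a population, then $A$ and $B$ are bijections with weak\* continuous inverses.*

*Proof.* For $\xi$ in a small ball around zero, $K_1\xi$ is a difference of two treated parts occurring in $\mathcal S$. It therefore equals $K_1'\xi'$, with $\xi'$ uniformly bounded. So $A=(K_1')^{-1}K_1$ is well defined, bounded and injective.

If a bounded sequence $\xi_k$ converges weak\* to $\xi$, every weak\* cluster point $\xi'$ of $A\xi_k$ satisfies $K_1'\xi'=K_1\xi$, and hence equals $A\xi$. Thus $A$ is weak\* continuous on balls, and by Krein–Šmulian it is weak\* continuous. The same argument gives $B$. Completeness gives (1), and exchanging the models gives the last claim. ∎

If $A=B$, then (1) yields $\nu'=A\nu$, so $K_t'\nu'=K_t\nu$ and the models agree on treatment effects. To agree on $\Gamma^\star$, they must also agree on the distribution of the hidden propensity.

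### 3.1 Identifying the confounding strength

**Theorem 1 (Identification).** *Let $\mathcal M$ and $\mathcal M'$ satisfy Assumptions 1–3 and have the same observable set. Suppose that $\mathcal M$ is rich. If $\mathcal M$ is not finite, suppose also that $\mathcal M'$ satisfies (R1).*

*Whenever $\Phi(\nu,e)=\Phi'(\nu',e')$, the two models give the same joint law of*

$$\big(X,\ e(W),\ Y(t)\big),\qquad t=0,1 .$$

*In particular, they give the same confounding strength $\Gamma^\star$ and the same average and conditional average treatment effects. If both models are finite with equally many classes, they coincide up to relabeling.*

The proof is in Appendix A.1 and has two main steps.

First, take a study whose population is an extreme point of $\mathcal N$, and perturb its policy in two opposite directions. A rival model may attribute part of this change to the population. Variation independence then requires the rival to allow that part of the change on its own, in both directions. The true population cannot move in two opposite directions from an extreme point. This gives an algebraic constraint, which together with overlap forces $A=B$.

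Second, every population now defines a linear map from $\mathcal P$ onto $\mathcal P'$. Comparing these maps produces an analytic family of isometries. We continue this family far outside $\mathcal N$, to populations concentrated on an arbitrary set of patients, and deduce that the rival cannot mix different hidden types.

**Scope of the result.** The study of interest need not belong to $\mathcal C$. It only has to share the outcome mechanism. When $\mathcal M$ is finite, the rival need not be rich and may have any number of classes, including infinitely many.

### 3.2 Removing variation independence

Assumption 3 fails if, for example, a budget limits the fraction of patients treated. We now let the possible policies depend on the population. Studies are sampled from a law $\mathbb Q$ with support $\mathcal C$.

**Definition 2 (Dispersion and between-study overlap).** A model with sampling law $\mathbb Q$ is *dispersed* if some population occurs with every policy in a ball, and $\int\psi\,\nu e\,d\lambda$ has no atoms under $\mathbb Q$ for any nonzero $\psi\in L^1(\lambda)$. Its *between-study overlap* is

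$$\beta=\inf_{\nu\in\mathcal N}\ \mathbb Q\big\{(\tilde\nu,\tilde e):\ (\nu,\tilde\nu\tilde e/\nu)\in\mathcal C\big\}.$$

In words, each population could reproduce the treated arm of at least a fraction $\beta$ of all studies, using a policy available to it. A finite model is dispersed if $\mathbb Q$ has a density and $\mathcal C$ has nonempty interior.

**Theorem 2 (A sharp threshold).** *Let $\mathcal M^1,\dots,\mathcal M^k$ be dispersed models that satisfy Assumptions 1 and 2 and induce the same law of $V$. Suppose any two of them disagree on the law of $(X,Y(t))$ for some study and some $t$. Then*

$$\beta_1+\dots+\beta_k\le1 .$$

*Consequently, the potential outcome laws of every study are identified among such models with $\beta>1/2$. This is false with $\beta\ge1/2$.*

*Proof.* Fix a bounded measurable function $h$ of $(X,Y)$. For $V\in\mathcal S$, let $L_i(V)$ be the mean of $h(X,Y(0))$ according to model $i$:

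$$L_i(V)=\int h\,dV_0+\int h\,d\big(K_0^i(K_1^i)^{-1}V_1\big).$$

For $i\ne j$, let $A,B$ be the maps of Lemma 1 from model $i$ to model $j$. The models disagree, so $A\ne B$. With $z=(K_1^i)^{-1}V_1$, weak\* continuity gives

$$L_i(V)-L_j(V)=\int h\,d\big(K_0^j(B-A)z\big)=\int\psi_{ij}\,z\,d\lambda^i$$

for some $\psi_{ij}\in L^1(\lambda^i)$. By completeness, the functions $h$ for which $\psi_{ij}=0$ form a proper subspace. Choose $h$ outside these finitely many subspaces.

The value $L_i(V)$ depends only on the population that model $i$ assigns to $V$. It attains its maximum $M_i$ at some population. Let $F_i$ be the compact set of treated parts of the studies having that population. Then $\mathbb P(V_1\in F_i)\ge\beta_i$.

Suppose $v\in F_i\cap F_j$. There are $V,\tilde V\in\mathcal S$, both with treated part $v$, that maximize $L_i$ and $L_j$ respectively. The first maximality gives $\int h\,dV_0\ge\int h\,d\tilde V_0$, and the second gives the reverse inequality. So $V$ maximizes both functions, and $\int\psi_{ij}z\,d\lambda^i=M_i-M_j$. By dispersion, this event has probability zero. The sets $F_i$ are thus disjoint up to null sets, which proves the inequality.

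Example 2 in Section 4 gives two disagreeing models with $\beta=1/2$. ∎

Theorem 2 recovers what an infinitely large trial in each study's own population would reveal. The population version of the lower bound in [2] can then be computed without a trial. The theorem does not claim to identify $\Gamma^\star$.

### 3.3 A test and two-sided bounds from finitely many studies

We now take no covariates, $d$ outcome values and a known number $r\ge2$ of classes. There are $m$ fixed studies, each with $n$ i.i.d. patients, sampled independently across studies. We need no sampling model for the studies themselves. All norms in this section are Euclidean.

A *configuration* consists of column-stochastic $d\times r$ matrices $K_0,K_1$ and studies $(\nu_s,e_s)_{s\le m}$. For a known $c>0$, it is *admissible* if $\sigma_{\min}(K_t)\ge c$, $\nu_s\ge c$ and $c\le e_s\le1-c$. Two further conditions replace Assumption 3 and richness.

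- The configuration is *$\eta$-crossed* if for all $s,s'$ there is an $s''$ with $\|\Phi(\nu_s,e_{s'})-\Phi(\nu_{s''},e_{s''})\|\le\eta$.
- It is *$\rho$-spread* if there are a ball of admissible populations in the simplex and a ball of admissible policies, both of radius $\rho$, whose points all lie within $\eta$ of some $\nu_s$ and some $e_s$, respectively.

For instance, sample the studies from a density bounded below on a product of two convex bodies. A covering argument gives both conditions with high probability, for $\eta$ of order $(\log m/m)^{1/(2r-1)}$.

> **Algorithm 1: Confidence bounds for confounding strength**
>
> 1. **Input:** the $m$ datasets, the constants $r,c,\eta$, and a level $\alpha$.
> 2. Compute the empirical laws $\hat V_s$ and set $\varepsilon=\big(1+\sqrt{\log(m/\alpha)}\big)/\sqrt n$.
> 3. Retain every admissible, $\eta$-crossed configuration with $\|\Phi'(\nu_s',e_s')-\hat V_s\|\le\varepsilon$ for all $s$. If there is none, reject the assumptions.
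> 4. **Output:** the smallest and largest strengths $\hat\Gamma_{\mathrm{LB},s}$ and $\hat\Gamma_{\mathrm{UB},s}$ that a retained configuration assigns to study $s$.

**Theorem 3 (Validity and width).** *Suppose the true configuration is admissible and $\eta$-crossed. There is an event of probability at least $1-\alpha$ on which the following hold for all $s$.*

*(i) $\hat\Gamma_{\mathrm{LB},s}\le\Gamma_s^\star\le\hat\Gamma_{\mathrm{UB},s}$.*

*(ii) If the configuration is also $\rho$-spread, then $\hat\Gamma_{\mathrm{UB},s}-\hat\Gamma_{\mathrm{LB},s}\le C(\eta+\varepsilon)$, where $C$ depends only on $r,d,c,\rho$.*

*Moreover, the order in (ii) cannot be improved in general, apart from the logarithm.*

*(iii) Let $r=d=2$, $c=\rho=1/10$, $\alpha\le1/4$, $0<\eta\le1$ and $n\ge1$. For some $m$, any interval for $\Gamma_1^\star$ with coverage $1-\alpha$ over the configurations in (ii) has worst-case expected length at least $c_0(\eta+n^{-1/2})$, for an absolute constant $c_0>0$.*

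The proof is in Appendix A.2. Rejecting when $\Gamma<\hat\Gamma_{\mathrm{LB},s}$ tests the null hypothesis $\Gamma_s^\star\le\Gamma$ of [2]. The upper bound also permits the opposite conclusion, that confounding is weaker than a critical value. Part (i) needs no spread, so it covers unconfounded studies.

## 4 Synthetic examples

**Example 1 (A continuous confounder).** Let $U\in[0,1]$ and $Y(t)=\mu_t+U+\epsilon$ with independent Gaussian noise, a covariate-free version of the simulation model in [2]. Gaussian convolution is injective, so completeness holds at every noise level. Let

$$\nu(u)=1+\sum_{j\ge1}4^{-j}\xi_j\cos(j\pi u),\qquad e(u)=c+\frac{1-2c}{1+\exp(-b(u))},$$

where $c<1/2$, the $\xi_j$ are independent and uniform on $[-1,1]$, and $b$ is a Brownian motion with a Gaussian initial value. Couple $\nu$ and $e$ by any law with a positive density relative to the product of their laws.

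Then $\mathcal P$ consists of all functions with values in $[c,1-c]$, which gives (R1). Condition (R2) holds with $\nu_0=1$ and $\mathcal F$ the cosine polynomials that are densities, by Fejér's theorem. Thus $\Gamma^\star$ is identified among rich models satisfying Assumptions 1–3, however small the correlation between $U$ and $Y$. The analyst need not know that the noise is additive or Gaussian.

The next two examples have two classes. Write $z=\nu e$ and $y=\nu(1-e)$, so that $z_1+z_2+y_1+y_2=1$. The *swapped model* exchanges the two columns of $K_0$, and so pairs $z_1$ with $y_2$ and $z_2$ with $y_1$. It has the same observable laws as the original.

**Example 2 (The threshold 1/2).** Let $a=z_1+y_1$, $b=z_1+y_2$ and $\theta=z_1+z_2$ be independent and uniform on $[0.4,0.6]$. All four masses lie in $[0.1,0.4]$, and both models are dispersed.

The population is $(a,1-a)$ in the original model and $(b,1-b)$ in the swapped one, so the models disagree on the law of $Y(1)$. The treated part is equivalent to $(\theta,a+b)$. Population $a$ can reproduce the treated part of another study exactly when $\tilde a+\tilde b\in[a+0.4,a+0.6]$. This has probability at least 1/2, with equality at $a=0.4$. By symmetry, both models have $\beta=1/2$.

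If instead $a$ is uniform on $[0.49,0.51]$, the original model has $\beta=0.95$, and Theorem 2 applies. Assumption 3 fails here, because the largest possible $e_1$ is $(a+0.2)/(2a)$, which depends on the population.

**Example 3 (Overlap must be uniform).** Let $(z_1,z_2,y_1,y_2)$ be uniform on the simplex. In both models, population and policy are statistically independent, by the classical independence property of gamma and Dirichlet variables [19, 20]. All masses are positive almost surely. Yet the study $z=y=(0.4,0.1)$ has $\Gamma^\star=1$ in one model and $\Gamma^\star=4$ in the other. Assumption 2 therefore cannot be weakened to almost sure positivity, even under independence.

**Example 4 (Completeness is needed).** Take a finite rich model. Append to $U$ an independent fair coin that shifts the propensity by $\pm c/2$ and does not affect the outcomes. The observable laws are unchanged and $\Gamma^\star$ increases. Components that affect only the treatment remain invisible.

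## 5 Discussion and future work

Under completeness, uniform overlap and rich, free variation, observational studies determine their own confounding strength. These assumptions are substantive. The outcome mechanism must be shared, which excludes site effects not captured by $W$. A single binary outcome is complete for at most two hidden classes per covariate value. Policies must vary in every hidden direction.

Our arguments use the boundary of the observable set, so they need many studies. The spread condition in Theorem 3 requires a number exponential in $r$. We have not given an efficient implementation of Algorithm 1, and we have not evaluated it on data.

Two questions seem most pressing. The first is to obtain rates for continuous confounders, where inverting $K_t$ is ill-posed. The second is to determine how much a small trial can compensate for policies that vary in only a few directions.

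# Appendices

## A Remaining proofs

### A.1 Proof of Theorem 1

We need a continuation principle. Its proof uses the classical description of infinitesimal isometries by norming functionals [21].

**Lemma 2.** *Let $\tau\mapsto J_\tau$ be a real-analytic family of bounded operators on a real Banach space, indexed by an open interval $I$. If $J_\tau$ is a surjective isometry on a nonempty open subinterval $I_0$, then it is one for all $\tau\in I$.*

*Proof.* Let $I_1$ be the component of $\{\tau:J_\tau\text{ is invertible}\}$ containing $I_0$. On $I_1$, the operator $L_\tau=\dot J_\tau J_\tau^{-1}$ is analytic in $\tau$.

Take a vector $g$ and a norm-one functional $\varphi$ with $\varphi(g)=\|g\|$. For $\tau\in I_0$, the function $\sigma\mapsto\varphi(J_\sigma J_\tau^{-1}g)$ has a local maximum at $\sigma=\tau$, so $\varphi(L_\tau g)=0$. By analyticity, this holds for all $\tau\in I_1$ and every such pair $(g,\varphi)$.

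Now fix $g$. The function $\sigma\mapsto\|J_\sigma g\|$ is locally Lipschitz. Let $\tau\in I_1$ be a point where it is differentiable, and let $\varphi$ norm $J_\tau g$. The difference $\|J_\sigma g\|-\varphi(J_\sigma g)$ is nonnegative and vanishes at $\tau$. So the derivative of $\|J_\sigma g\|$ at $\tau$ is $\varphi(L_\tau J_\tau g)=0$. Hence $J_\tau$ is a surjective isometry throughout $I_1$.

At an endpoint of $I_1$ lying in $I$, the operator would be at distance less than one from a surjective isometry, and hence invertible. This is impossible, so $I_1=I$. ∎

Let $A,B$ be as in Lemma 1, and suppose that $\mathcal P$ contains the ball of radius $\rho$ around $e_0$.

**Step 1: the two operators are equal.** Put $D=A-B$ and $\mathcal K=A(\ker D)$.

The closed convex hull of $\mathcal N$ in $L^1$ is compact. By the Krein–Milman theorem and Milman's converse [18], it is the closed convex hull of its extreme points, and these lie in $\mathcal N$. On uniformly bounded sets, $L^1$ convergence implies weak\* convergence. So the weak\* closed span of the extreme points contains $\mathcal N$. By (R2), it equals $L^\infty$.

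Fix an extreme point $\nu$, and let $\Omega=\{z:\|z/\nu-e_0\|_\infty<\rho\}$, an open subset of $L^\infty$. For $z\in\Omega$, the study $(\nu,z/\nu)$ lies in $\mathcal C$. By (1), its coordinates in $\mathcal M'$ are

$$\nu_z'=B\nu+Dz\in\mathcal N',\qquad e_z'=Az/\nu_z'\in\mathcal P'.$$

Take $\xi$ small enough that $z\pm\xi\in\Omega$. By Assumption 3 for $\mathcal M'$, both laws $\Phi'(\nu_z'\pm D\xi,\,e_z')$ belong to $\mathcal S$. Their midpoint is $\Phi(\nu,z/\nu)$. The population assigned by $\mathcal M$ is the linear function $K_1^{-1}V_1+K_0^{-1}V_0$ of the observable law. Since $\nu$ is extreme, $\mathcal M$ assigns the population $\nu$ to both laws.

Write the treated and control densities of the "$+$" law in $\mathcal M$ as $z+\chi$ and $\nu-z-\chi$. Then (1) gives

$$A\chi=e_z'D\xi,\qquad -B\chi=(1-e_z')D\xi .$$

Adding these shows that $D\chi=D\xi$, so $\xi-\chi\in\ker D$. Applying $A$ and rescaling $\xi$, we obtain

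$$A\xi-e_z'\,D\xi\in\mathcal K\qquad\text{for all }\xi\in L^\infty,\ z\in\Omega.\tag{2}$$

We draw two consequences. First, for small $k\in\ker D$ we have $\nu'_{z+k}=\nu_z'$ and $e'_{z+k}=e_z'+Ak/\nu_z'$. Subtracting (2) at $z+k$ from (2) at $z$, and rescaling $k$, gives

$$\frac{D\xi}{\nu_z'}\,\mathcal K\subseteq\mathcal K\qquad\text{for all }\xi\in L^\infty.\tag{3}$$

Second, taking $\xi=z$ in (2) gives $e_z'B\nu\in\mathcal K$. Since $B\nu/\nu_z'=1-Dz/\nu_z'$, it follows from (2) and (3) that, for every $\xi$,

$$\frac{(A\xi)(B\nu)}{\nu_z'}=\big(A\xi-e_z'D\xi\big)\Big(1-\frac{Dz}{\nu_z'}\Big)+\big(e_z'B\nu\big)\frac{D\xi}{\nu_z'}\ \in\ \mathcal K.\tag{4}$$

Fix one policy $q\in\mathcal P'$. The study $(\nu_z',q)$ lies in $\mathcal C'$, so (1) gives $q\nu_z'=A\xi$ for some $\xi$. Substituting this $\xi$ in (4) yields

$$q\,B\nu\in\mathcal K\qquad\text{for every extreme point }\nu.\tag{5}$$

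Recall that $q$ is bounded away from zero. There are two cases.

- If $\mathcal M$ is finite, the extreme points span $L^\infty$. By (5), the injective map $f\mapsto qBf$ sends $L^\infty$ into $\mathcal K$. Thus $\dim\ker D=\dim\mathcal K\ge\dim L^\infty$.
- If $\mathcal M'$ satisfies (R1), then $A$ and $B$ are weak\* homeomorphisms, so $\mathcal K$ is weak\* closed. By (5), it contains $qB(L^\infty)=L^\infty(\lambda')$. Thus $\ker D=L^\infty$.

In both cases, $A=B$.

**Step 2: the operator does not mix hidden types.** Equation (1) now reads

$$\nu'=A\nu,\qquad e'=G_\nu e,\qquad\text{where }G_\nu g:=\frac{A(\nu g)}{A\nu}.$$

For every $\nu\in\mathcal N$, we have $G_\nu\mathcal P=\mathcal P'$. The inclusion "$\subseteq$" follows from Assumption 3 for $\mathcal M$. Conversely, for $e'\in\mathcal P'$, the study $(A\nu,e')$ lies in $\mathcal C'$. It corresponds to a study of $\mathcal M$ whose population must be $\nu$, because $A$ is injective.

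Write $G=G_{\nu_0}$. Since $\mathcal P$ spans $L^\infty$, the map $G_\nu^{-1}G$ is a linear bijection of $L^\infty$ that carries $\mathcal P$ onto itself. Let $\|\cdot\|_{\mathcal P}$ be the Minkowski functional of the convex hull of $\mathcal P\cup-\mathcal P$. Then

$$\|g\|_\infty\le\|g\|_{\mathcal P}\le\rho^{-1}\|g\|_\infty,$$

and $G_\nu^{-1}G$ is a surjective isometry for this norm.

Fix $f\in\mathcal F$ and put $\nu_\tau=(1-\tau)\nu_0+\tau f$. For small $\tau>0$, the isometry $J_\tau=G_{\nu_\tau}^{-1}G$ satisfies

$$A(\nu_\tau J_\tau g)=(Gg)\,A\nu_\tau=(1-\tau)A(\nu_0g)+\tau\,(Gg)\,Af .$$

By injectivity of $A$, the bounded operator $H_f=\tau^{-1}\big(\nu_\tau J_\tau-(1-\tau)\nu_0\big)$ does not depend on $\tau$. It satisfies $AH_fg=(Gg)\,Af$, and

$$J_\tau g=\frac{(1-\tau)\nu_0g+\tau H_fg}{\nu_\tau}.$$

Since $\nu_\tau\ge(1-\tau)c$, the right side defines an analytic family of operators on all of $(0,1)$. By Lemma 2, every member is an isometry for $\|\cdot\|_{\mathcal P}$. Therefore

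$$|(1-\tau)\nu_0g+\tau H_fg|\le\rho^{-1}\|g\|_\infty\,\nu_\tau\qquad\text{for all }\tau\in(0,1).$$

Letting $\tau\to1$ gives $|H_fg|\le\rho^{-1}\|g\|_\infty f$.

Now fix $g$, and consider the set of nonnegative $f\in L^\infty$ for which some $h_f$ satisfies

$$Ah_f=(Gg)\,Af,\qquad |h_f|\le\rho^{-1}\|g\|_\infty\,f.\tag{6}$$

This set is a convex cone containing $\mathcal F$. Its intersection with any closed ball is weak\* closed, because the functions $h_f$ are then uniformly bounded and both conditions pass to weak\* limits. By Krein–Šmulian and (R2), the cone contains every nonnegative $f\in L^\infty$.

By injectivity of $A$, the function $h_f$ is unique and additive in $f$, and $h_{\nu_0}=\nu_0g$. For a measurable set $E$, we thus have

$$\nu_0g=h_{\nu_01_E}+h_{\nu_01_{E^c}}.$$

By (6), the first term vanishes off $E$ and the second vanishes on $E$. Hence $h_{\nu_01_E}=\nu_0g1_E$, and (6) gives $G(g1_E)=(Gg)(G1_E)$. Simple functions are dense in $L^\infty$, so $G$ is multiplicative. Since $Af=(A\nu_0)\,G(f/\nu_0)$, we conclude that

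$$A(fg)=(Af)(Gg)\qquad\text{for all }f,g\in L^\infty.\tag{7}$$

**Step 3: conclusion.** Suppose $\Phi(\nu,e)=\Phi'(\nu',e')$. By (1) and (7), we have $\nu'=A\nu$ and $\nu'e'=\nu'Ge$. Hence $\nu'(e')^j=A(\nu e^j)$, and

$$K_t'\big(\nu'(e')^j\big)=K_t(\nu e^j)\qquad\text{for all integers }j\ge0\text{ and }t=0,1.$$

The models therefore agree on $\mathbb E[e(W)^j\,h(X,Y(t))]$ for every $j$ and every bounded measurable $h$. Polynomials are dense in $C[0,1]$, so the joint laws agree.

If both models have $r$ classes, $G$ is an automorphism of the algebra $\mathbb R^r$, and hence a permutation matrix. Then $A$ has exactly one nonzero entry in each row and column. Its columns sum to one because $K_1=K_1'A$, so $A$ is a permutation matrix too. ∎

### A.2 Proof of Theorem 3

The main step is a quantitative form of Theorem 1. Constants in $O(\cdot)$ depend only on $r,d,c,\rho$.

**Lemma 3 (Stability).** *Let $K_t,K_t'$ be admissible matrices. Let $\mathcal N,\mathcal N'$ and $\mathcal P,\mathcal P'$ be nonempty compact sets of admissible populations and policies, and suppose that $\mathcal N$ and $\mathcal P$ contain balls of radius $\rho$. Let $\zeta$ be the Hausdorff distance between $\Phi(\mathcal N\times\mathcal P)$ and $\Phi'(\mathcal N'\times\mathcal P')$. After relabeling the classes of the second model,*

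$$\delta:=\max_t\|K_t'-K_t\|=O(\zeta).$$

*Proof.* Choose the relabeling that minimizes $\delta$. We first claim that $\delta\to0$ uniformly as $\zeta\to0$. Otherwise, take a sequence of counterexamples along which the matrices converge and the four sets converge in Hausdorff distance. In the limit, the two models have the same observable set and the first is rich, but they differ by more than a relabeling. This contradicts Theorem 1. Since $\delta$ is bounded, we may now assume that $\zeta$ and $\delta$ are small.

Let $A=(K_1')^+K_1$ and $B=(K_0')^+K_0$, where $+$ denotes the pseudoinverse. Both equal $I+O(\delta)$. The vector $K_1z$ is within $\zeta$ of the range of $K_1'$ for all $z$ in a ball of radius $c\rho$, and likewise in the control arm. Hence

$$K_1=K_1'A+O(\zeta),\qquad K_0=K_0'B+O(\zeta).\tag{8}$$

Moreover, each study of either model has a partner in the other for which (1) holds up to $O(\zeta)$.

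*The difference $D=A-B$.* Let $\psi$ be a unit vector, and let $\nu$ maximize $\psi^\top\nu$ over $\mathcal N$. For $e_1,e_2\in\mathcal P$, let $(\nu_i',e_i')$ be a partner of $(\nu,e_i)$. Then

$$v:=\nu_1'-\nu_2'=D\big(\nu(e_1-e_2)\big)+O(\zeta).$$

A partner of $(\nu_1',e_2')$ has population

$$\tilde\nu=\nu+A^{-1}(ve_2')+B^{-1}\big(v(1-e_2')\big)+O(\zeta)=\nu+v+O(\delta\|D\|+\zeta).$$

Since $\psi^\top\tilde\nu\le\psi^\top\nu$, we obtain

$$\psi^\top D\big(\nu(e_1-e_2)\big)\le O(\delta\|D\|+\zeta).$$

The vectors $\nu(e_1-e_2)$ cover a ball of radius $c\rho$ around zero, and $\psi$ is arbitrary. For small $\delta$, it follows that $\|D\|=O(\zeta)$. We may therefore replace $B$ by $A$ in (1) at a cost of $O(\zeta)$.

*The matrix $A$.* For $\nu\in\mathcal N$, let $G_\nu=\operatorname{diag}(A\nu)^{-1}A\operatorname{diag}(\nu)$. Taking partners shows that every point of $G_\nu\mathcal P$ is within $O(\zeta)$ of $\mathcal P'$. Conversely, choose $\nu'\in\mathcal N'$ with $\nu'=A\nu+O(\zeta)$. For any $e'\in\mathcal P'$, a partner of $(\nu',e')$ has population $\nu+O(\zeta)$. So $e'$ is within $O(\zeta)$ of $G_\nu\mathcal P$.

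The convex hulls of the sets $G_\nu\mathcal P$ are thus within $O(\zeta)$ of each other. They are uniformly bounded and their volumes are bounded below. Volume is Lipschitz in Hausdorff distance on uniformly bounded convex sets. Consequently, $\log\det G_\nu$ varies by $O(\zeta)$ over $\mathcal N$. On the other hand,

$$\log\det G_\nu=\log\det A-\sum_i\log\frac{(A\nu)_i}{\nu_i}=\text{const}-\sum_{i\ne j}A_{ij}\frac{\nu_j}{\nu_i}+O(\delta^2).$$

The functions $1$ and $\nu_j/\nu_i$ for $i\ne j$ are distinct Laurent monomials of degree zero. They are therefore linearly independent on every ball in the simplex. By compactness, this holds uniformly over admissible balls of radius $\rho$. Hence $A_{ij}=O(\zeta+\delta^2)$ for $i\ne j$.

By (8), the columns of $A$ sum to $1+O(\zeta)$. So $A-I$ and $B-I$ are $O(\zeta+\delta^2)$. Using (8) again gives $\delta=O(\zeta+\delta^2)$, and therefore $\delta=O(\zeta)$. ∎

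**Proof of (i).** Write $V_s=\Phi(\nu_s,e_s)$ for the law of study $s$. We have $\mathbb E\|\hat V_s-V_s\|\le n^{-1/2}$, and changing one patient changes this norm by at most $\sqrt2/n$. By McDiarmid's inequality and a union bound, $\|\hat V_s-V_s\|\le\varepsilon$ for all $s$ with probability at least $1-\alpha$. On this event, the true configuration is retained.

**Proof of (ii).** Work on the same event and take any retained configuration. Let $\mathcal N'=\{\nu_s'\}$ and $\mathcal P'=\{e_s'\}$. Let $\mathcal N$ and $\mathcal P$ consist of the true populations and policies, together with the two balls in the definition of spread.

By spread and crossing, $\Phi(\mathcal N\times\mathcal P)$ is within Hausdorff distance $O(\eta)$ of $\{V_s\}$. By crossing and retention, $\Phi'(\mathcal N'\times\mathcal P')$ is within $\eta+2\varepsilon$ of $\{V_s\}$. Lemma 3 gives $\|K_t'-K_t\|=O(\eta+\varepsilon)$ after relabeling.

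Since $\sigma_{\min}(K_t')\ge c$ and $\nu_s,\nu_s'\ge c$, it follows that $(\nu_s',e_s')=(\nu_s,e_s)+O(\eta+\varepsilon)$ for every $s$. The strength is invariant under relabeling and Lipschitz on admissible studies, which proves the claim.

**Proof of (iii).** Let

$$K_0=K_1=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

Let studies $2,\dots,m$ form a fine net of the box in which all coordinates of $\nu$ and $e$ lie in $[1/4,3/4]$. Choose the net so that crossing and spread hold with $\eta/2$ in place of $\eta$, wherever study 1 lies in the box. Give study 1 the population $(1/2,1/2)$ and the policy $(1/3,2/3)$, so that $\Gamma_1^\star=2$. We compare this configuration with two alternatives.

First, let

$$A=\begin{pmatrix}1-a&a\\a&1-a\end{pmatrix}.$$

Replace $K_t$ by $K_tA^{-1}$, and apply $A$ to the treated and control masses of every study. The law of the data is unchanged, and all parameters move by $O(a)$. If $a$ is a sufficiently small constant multiple of $\eta$, the new configuration is admissible, $\eta$-crossed and $\rho$-spread. The strength of study 1 becomes $(2-a)/(1+a)\le2-2a$.

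Second, change only the policy of study 1, to $(1/3-a,\,2/3+a)$. Its strength becomes at least $2+9a$. All cell probabilities are bounded below, so the Kullback–Leibler divergence between the two data laws is $O(na^2)$. If $a$ is a sufficiently small constant multiple of $n^{-1/2}$, the study stays in the box, and the total variation distance is at most $1/4$.

For either alternative, a valid interval contains both strengths with probability at least $1-2\alpha-1/4\ge1/4$ under the original configuration. Its expected length is therefore at least a constant multiple of $\max(\eta,n^{-1/2})$. ∎
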